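# A short proof of penalty consistency and multiplier regularity for a time-discrete melting problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The instantaneous boundary control problem of Mezzan and Tber is revisited. One time step is considered, with a coercive diffusion operator, a positive control cost, a non-negative previous temperature and a previous solid fraction in $[0,1]$. A short, self-contained proof is given that the penalized-regularized problems are solvable and admit $L^2$ Lagrange multipliers. If the penalty parameter $\gamma$ tends to infinity and the regularization parameter is $o(1/\gamma)$, their global solutions converge in norm, along a subsequence, to a solution of the original problem. The proof uses no smoothing of the state equation, fixed point theorem or abstract multiplier rule.

## 1. Introduction

When a solid at its melting point is heated through its boundary, the temperature can rise only where no solid remains. Controlling such a process therefore leads to optimization problems with a complementarity constraint. Our aim is to show that, after time discretization, a penalty method for these problems can be analysed with very few tools.

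The control of Stefan problems is studied, for example, in [1, 3, 8]. Mezzan and Tber [10] discretize along characteristics and optimize one step at a time, using an $\ell_1$-penalty modelled on [7]. Their main theorem [10, Theorem 4] states that the penalized-regularized problems are solvable and consistent. It is completed by an optimality system with regular multipliers [10, Proposition 5].

Most of their work lies in two places. Feasible points come from the state equation, which they solve by smoothing the Heaviside graph, applying Schauder's theorem and passing to the limit. Multipliers come from the Zowe–Kurcyusz theorem [13], whose hypothesis they verify through an auxiliary obstacle problem and a further elliptic equation.

We prove all of these results, replacing each of the two constructions by a single convex minimization. The solid fraction minimizes the energy of the temperature over $0\le\xi\le1$. The multiplier minimizes an explicit functional over $\lambda\ge0$, and one identity, (4.6), then yields the optimality system. Existence and consistency follow from a short lemma on nested sets, which also improves the weak convergence in [10] to convergence in norm.

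The ideas have precedents.

- Minimizing under two-sided bounds on the multiplier is Gustafsson's approach to the obstacle problem [6]. Appendix A is an adaptation of it.
- The comparison (4.1) is the classical penalty argument, also used in [10]. We only shorten the passage to the limit.
- The closest work on multipliers is that of Tröltzsch [12], who obtains them for bottleneck constraints from a dual quadratic program; see also [2, 9]. Our functional is a dual one too, of a form familiar from constrained approximation [11], and we use it as in least-squares proofs of Farkas' lemma [5]. Its coercivity takes one line, and (4.6) removes the need for a duality theorem.

Theorems 1, 3, 4 and Proposition 5 are numbered as in the arXiv version of [10]. No result of that paper is used.

## 2. State equation

### Mathematical model

Let $\Omega\subset\mathbb R^d$ be a bounded open set with Lipschitz boundary, divided into measurable parts $\Gamma_D$, $\Gamma_N$, $\Gamma_C$. The temperature $y$ and the solid fraction $\xi$ satisfy

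$$
(\partial_t+\vec v\cdot\nabla)(y-\xi)=\nabla\cdot(\kappa\nabla y),\qquad
\xi\in\mathcal H(y):=\begin{cases}\{0\},&y>0,\\ [0,1],&y=0,\\ \{1\},&y<0.\end{cases}
$$

The temperature vanishes on $\Gamma_D$. The heat flux vanishes on $\Gamma_N$ and equals the control $u\ge0$ on $\Gamma_C$.

### Time discretization

Let $\tau>0$ be the step size, and suppose that $X^n(x)=x-\tau\vec v(x,t^n)$ maps $\Omega$ into itself. The past enters step $n$ only through

$$
f:=y^{n-1}\circ X^n-\xi^{n-1}\circ X^n ,
$$

where $y^{n-1}\ge0$ and $0\le\xi^{n-1}\le1$. As is implicit in [10], the two compositions are taken to be $L^2$ functions with these same bounds. Hence $f\ge-1$. We fix the step and drop the index $n$.

### Variational formulation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and use subscripts for other spaces. Inequalities between functions hold almost everywhere, and $\phi^\pm=\max(\pm\phi,0)$.

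Let $\mathcal V=\{\phi\in H^1(\Omega):\phi=0\text{ on }\Gamma_D\}$. Define $A:\mathcal V\to\mathcal V'$ and $B:L^2(\Gamma_C)\to\mathcal V'$ by

$$
\langle A\psi,\phi\rangle=(\psi,\phi)+\tau(\kappa\nabla\psi,\nabla\phi),\qquad
\langle Bv,\phi\rangle=\tau(v,\phi)_{\Gamma_C}.
$$

Of the hypotheses of [10] on the state equation, we retain only

$$
\kappa\in L^\infty(\Omega),\qquad A\text{ is coercive on }\mathcal V,\qquad f\in L^2(\Omega),\qquad f\ge-1. \tag{H}
$$

The operator $A$ is symmetric, and it is invertible by the Lax–Milgram theorem. For $\phi\in\mathcal V$ we have $\phi^-\in\mathcal V$ and $\nabla\phi^-=-\mathbf 1_{\{\phi<0\}}\nabla\phi$. Thus $\langle A\phi,\phi^-\rangle=-\langle A\phi^-,\phi^-\rangle$, and coercivity gives the maximum principle

$$
\langle A\phi,\phi^-\rangle\ge0\quad\Longrightarrow\quad\phi\ge0. \tag{2.1}
$$

In particular, $A^{-1}\lambda\ge0$ whenever $0\le\lambda\in L^2(\Omega)$.

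The time-discrete state equation for $(y,\xi)\in\mathcal V\times L^2(\Omega)$ is

$$
Ay=\xi+Bu+f,\qquad \xi\in\mathcal H(y). \tag{WF}
$$

The next result is proved in Appendix A.

**Theorem 1.** *Assume (H) and let $0\le u\in L^2(\Gamma_C)$. Then (WF) has exactly one solution. It is also the only solution in $\mathcal V\times L^2(\Omega)$ of*

$$
Ay=\xi+Bu+f,\qquad y\ge0,\qquad \xi\ge0,\qquad(\xi,y)=0. \tag{CS}
$$

## 3. Sub-optimal control problem

Let $\nu>0$. Give $\mathcal Z=H^1(\Omega)\times L^2(\Omega)\times L^2(\Gamma_C)$ the Hilbert norm

$$
\|z\|_{\mathcal Z}^2=\|y\|_{H^1}^2+\|\xi\|^2+\nu\|u\|_{\Gamma_C}^2,\qquad z=(y,\xi,u).
$$

For $\varepsilon\ge0$, put

$$
\mathcal C_\varepsilon=\{z\in\mathcal Z:\ y\in\mathcal V,\ \ Ay=\xi+Bu+f,\ \ \xi\ge0,\ \ u\ge0,\ \ y+\varepsilon\xi\ge0\}.
$$

These sets are closed and convex, hence weakly closed. Because $\xi\ge0$, they decrease as $\varepsilon\downarrow0$, and their intersection over $\varepsilon>0$ is $\mathcal C_0$.

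Given a target $z_d=(y_d,\xi_d,u_d)\in\mathcal Z$ with $u_d=0$, the control problem is

$$
\min\ J(z):=\tfrac12\|z-z_d\|_{\mathcal Z}^2\quad\text{over}\quad\mathcal F:=\{z\in\mathcal C_0:(\xi,y)=0\}. \tag{O}
$$

By Theorem 1, $\mathcal F$ is non-empty and $0\le\xi\le1$ on $\mathcal F$. In particular, $m:=\inf_{\mathcal F}J$ is finite. By Rellich's theorem the embedding $H^1(\Omega)\subset L^2(\Omega)$ is compact, so

$$
z_k\rightharpoonup z\ \text{ in }\mathcal Z\quad\Longrightarrow\quad(\xi_k,y_k)\to(\xi,y)\ \text{ in }\mathbb R. \tag{3.1}
$$

**Lemma 2.** *Assume (H) and $\nu>0$. Let $z_k\in\mathcal C_{\varepsilon_k}$ with $0\le\varepsilon_k\to0$, and suppose that*

$$
\limsup_k\,(\xi_k,y_k)\le0,\qquad\limsup_k J(z_k)\le m.
$$

*Then a subsequence converges in the norm of $\mathcal Z$ to a solution of (O).*

*Proof.* The sequence is bounded, so we may assume $z_k\rightharpoonup z$. Every $\mathcal C_\varepsilon$ with $\varepsilon>0$ contains a tail of the sequence, and therefore contains $z$. Thus $z\in\mathcal C_0$, which gives $(\xi,y)\ge0$. The opposite inequality follows from (3.1), so $z\in\mathcal F$. Consequently

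$$
m\le J(z)\le\liminf_kJ(z_k)\le\limsup_kJ(z_k)\le m.
$$

Hence $z$ is optimal and $\|z_k-z_d\|_{\mathcal Z}\to\|z-z_d\|_{\mathcal Z}$. Together with weak convergence, this gives $z_k\to z$. ∎

**Theorem 3.** *If (H) holds and $\nu>0$, the infimum in (O) is attained.*

*Proof.* Apply Lemma 2 to a minimizing sequence, with $\varepsilon_k=0$. ∎

## 4. Penalized-regularized optimal control problem

For $\gamma>0$ and $\varepsilon_\gamma>0$, the approximating problem of [10] is

$$
\min\ J_\gamma(z):=J(z)+\gamma(\xi,\,y+\varepsilon_\gamma\xi)\quad\text{over}\quad\mathcal C_{\varepsilon_\gamma}. \tag{O$_\gamma$}
$$

### Solvability and consistency

**Theorem 4.** *Assume (H) and $\nu>0$. Then each problem $(\mathrm O_\gamma)$ has a global solution. Suppose also that $\gamma\varepsilon_\gamma\to0$ as $\gamma\to\infty$, and let $z_\gamma$ be any choice of global solutions. Then every sequence $\gamma_k\to\infty$ has a subsequence along which $z_{\gamma_k}$ converges to a solution of (O), in the norm of $H^1(\Omega)\times L^2(\Omega)\times L^2(\Gamma_C)$.*

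*Proof.* The set $\mathcal C_{\varepsilon_\gamma}$ contains $\mathcal F$, so it is non-empty. On it $J_\gamma\ge J$, so the sublevel sets are bounded. Moreover, $J_\gamma$ is the sum of the continuous convex function $J+\gamma\varepsilon_\gamma\|\xi\|^2$ and the term $\gamma(\xi,y)$, which is weakly sequentially continuous by (3.1). The direct method (Appendix B) gives a minimizer.

On $\mathcal F$ we have $J_\gamma=J+\gamma\varepsilon_\gamma\|\xi\|^2\le J+\gamma\varepsilon_\gamma|\Omega|$. Therefore

$$
J(z_\gamma)+\gamma(\xi_\gamma,\,y_\gamma+\varepsilon_\gamma\xi_\gamma)\le m+\gamma\varepsilon_\gamma|\Omega|=m+o(1). \tag{4.1}
$$

Both terms on the left are non-negative. Hence $J(z_\gamma)\le m+o(1)$ and $(\xi_\gamma,y_\gamma)\le(m+o(1))/\gamma$. Since $\varepsilon_\gamma\to0$, Lemma 2 applies. ∎

### First order optimality conditions

Fix $\gamma$, write $\varepsilon=\varepsilon_\gamma>0$, and let $(y,\xi,u)$ be a local solution of $(\mathrm O_\gamma)$. We construct its multipliers in three steps and record the outcome in Proposition 5.

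*Step 1: eliminating the temperature.* Let $\mathcal Q=L^2(\Omega)\times L^2(\Gamma_C)$, with the unweighted inner product and the componentwise order. For $r=(\eta,v)\in\mathcal Q$, put

$$
Y(r)=A^{-1}(\eta+Bv+f),\qquad w(r)=Y(r)+\varepsilon\eta=Gr+A^{-1}f .
$$

Here $G:\mathcal Q\to L^2(\Omega)$ is bounded and linear. By the symmetry of $A$,

$$
G^*\lambda=\big(\varepsilon\lambda+A^{-1}\lambda,\ \ B^*A^{-1}\lambda\big),\qquad\text{where }B^*\phi=\tau\phi|_{\Gamma_C}. \tag{4.2}
$$

The pair $q=(\xi,u)$ locally minimizes $r\mapsto J_\gamma(Y(r),r)$ on the convex set $\{r\ge0,\ w(r)\ge0\}$. The gradient $g\in\mathcal Q$ of this function at $q$ therefore satisfies

$$
(g,\,r-q)_{\mathcal Q}\ge0\qquad\text{whenever } r\ge0\text{ and }w(r)\ge0. \tag{4.3}
$$

To compute $g$, define $R:H^1(\Omega)\to\mathcal V'$ by $\langle R\psi,\phi\rangle=(\psi,\phi)_{H^1}$, and put $p_0=-A^{-1}\big(R(y-y_d)+\gamma\xi\big)$. The chain rule gives

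$$
g=\big(\xi-\xi_d+2\gamma\varepsilon\xi+\gamma y-p_0,\ \ \nu u-B^*p_0\big). \tag{4.4}
$$

*Step 2: choosing the multiplier.* Put $s(\lambda)=q-g+G^*\lambda$, and minimize

$$
\Phi(\lambda)=\tfrac12\|s(\lambda)^+\|_{\mathcal Q}^2+(\lambda,A^{-1}f)\qquad\text{over }\ 0\le\lambda\in L^2(\Omega).
$$

The function $t\mapsto\frac12(t^+)^2$ is convex and has the Lipschitz derivative $t^+$. Thus $\Phi$ is convex and differentiable on $L^2(\Omega)$, with gradient $G\,s(\lambda)^++A^{-1}f=w(s(\lambda)^+)$.

For $\lambda\ge0$ we have $A^{-1}\lambda\ge0$. By (4.2), the first component $s_1$ of $s$ then satisfies

$$
0\le\varepsilon\lambda\le s_1(\lambda)-s_1(0)\le s_1(\lambda)^++|s_1(0)|.
$$

Hence $\|s(\lambda)^+\|_{\mathcal Q}\ge\varepsilon\|\lambda\|-\|s_1(0)\|$, so $\Phi$ grows quadratically on the cone and has a minimizer $\lambda$ there. Put $\hat q=s(\lambda)^+$ and $\mu=s(\lambda)^-$. The first order condition (B.2) for $\Phi$ reads

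$$
w(\hat q)\ge0,\qquad(\lambda,w(\hat q))=0. \tag{4.5}
$$

*Step 3: testing with $\hat q$.* By (4.5), $\hat q$ is admissible in (4.3). By definition, $g=q-\hat q+G^*\lambda+\mu$ and $(\mu,\hat q)_{\mathcal Q}=0$. Using $G(\hat q-q)=w(\hat q)-w(q)$ and (4.5), we obtain

$$
0\le(g,\,\hat q-q)_{\mathcal Q}=-\|\hat q-q\|_{\mathcal Q}^2-(\lambda,w(q))-(\mu,q)_{\mathcal Q}. \tag{4.6}
$$

The three subtracted quantities are non-negative, so they all vanish. Thus $\hat q=q$, and

$$
(\lambda,w(q))=0,\qquad g-G^*\lambda=\mu\ge0,\qquad(\mu,q)_{\mathcal Q}=0.
$$

Finally, set $p=p_0+A^{-1}\lambda$. By (4.2) and (4.4), the components of $\mu$ are $\xi-\xi_d+2\gamma\varepsilon\xi+\gamma y-p-\varepsilon\lambda$ and $\nu u-B^*p$. They are non-negative, and orthogonal to $\xi$ and $u$ respectively. This proves the following.

**Proposition 5.** *Assume (H) and $\nu,\gamma,\varepsilon_\gamma>0$. For every local solution $(y,\xi,u)$ of $(\mathrm O_\gamma)$, there are $p\in\mathcal V$ and $\lambda\in L^2(\Omega)$ such that*

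$$
\begin{gathered}
Ay=\xi+Bu+f\quad\text{in }\mathcal V',\\
Ap+R(y-y_d)+\gamma\xi-\lambda=0\quad\text{in }\mathcal V',\\
y+\varepsilon_\gamma\xi\ge0,\qquad\lambda\ge0,\qquad(\lambda,\,y+\varepsilon_\gamma\xi)=0,\\
\xi\ge0,\qquad\big(\xi-\xi_d+2\gamma\varepsilon_\gamma\xi+\gamma y-p-\varepsilon_\gamma\lambda,\ \eta-\xi\big)\ge0,\\
u\ge0,\qquad(\nu u-B^*p,\ v-u)_{\Gamma_C}\ge0,
\end{gathered}
$$

*for all non-negative $\eta\in L^2(\Omega)$ and $v\in L^2(\Gamma_C)$.*

*Remark 6.* This is the system of [10, Proposition 5], with three points of notation in the arXiv version corrected.

- The multiplier $\lambda$ is a function on $\Omega$, although its space is printed there as $L^2(\Gamma_C)$.
- The term $y-y_d$ must act through $R$, because the cost uses the $H^1$ norm.
- The last condition is printed with $\alpha u-\tau B^*p$ for an undefined $\alpha$. It is equivalent to ours when $\alpha=\tau\nu$.

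## Appendix A: proof of Theorem 1

*Existence.* For $\eta\in L^2(\Omega)$, put

$$
y_\eta=A^{-1}(\eta+Bu+f),\qquad E(\eta)=\tfrac12\langle Ay_\eta,y_\eta\rangle .
$$

Then $E$ is a continuous convex quadratic function with gradient $y_\eta$. Let $\xi$ minimize it on the bounded closed convex set $\{0\le\eta\le1\}$, and put $y=y_\xi$. Condition (B.1), tested with $\eta=\mathbf 1_{\{y<0\}}$, gives

$$
0\le(y,\,\eta-\xi)=-(y^-,\,1-\xi)-(y^+,\,\xi).
$$

Hence $\xi=1$ where $y<0$, and $\xi=0$ where $y>0$. This is (WF). It follows that

$$
\langle Ay,y^-\rangle=(1+f,\,y^-)+\tau(u,y^-)_{\Gamma_C}\ge0 .
$$

By (2.1), $y\ge0$, so the same pair solves (CS).

*Uniqueness.* Let $(y',\xi')$ solve either problem. Then

$$
\langle A(y-y'),\,y-y'\rangle=(\xi-\xi',\,y-y')\le0 .
$$

For (WF), the inequality holds because the graph $\mathcal H$ is non-increasing. For (CS), it holds because the middle term equals $-(\xi,y')-(\xi',y)$. Coercivity gives $y'=y$. Then $\xi'=\xi$ in $\mathcal V'$, and hence almost everywhere, since $\mathcal V$ is dense in $L^2(\Omega)$. ∎

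## Appendix B: minimization in Hilbert spaces

We use the following textbook facts about a real Hilbert space [4, Chapters 3 and 5]. Bounded sequences have weakly convergent subsequences. Closed convex sets are weakly closed, and continuous convex functions are weakly lower semicontinuous. Weak convergence together with convergence of the norms implies strong convergence.

**Theorem (direct method).** *Let $C$ be a non-empty closed convex subset of a real Hilbert space. Let $F$ be a weakly sequentially lower semicontinuous real function whose sublevel sets in $C$ are bounded. Then $F$ attains its minimum on $C$.*

Indeed, a minimizing sequence has a weakly convergent subsequence, and its limit is a minimizer.

If $F$ is differentiable at a local minimizer $\hat c$ on a convex set $C$, differentiation along segments gives

$$
(\nabla F(\hat c),\,c-\hat c)\ge0\qquad\text{for all }c\in C. \tag{B.1}
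$$

When $C$ is the non-negative cone of $L^2(\Omega)$, taking $c=\hat c+h$ with $h\ge0$, and then $c=0$, yields

$$
\nabla F(\hat c)\ge0,\qquad(\nabla F(\hat c),\hat c)=0. \tag{B.2}
$$
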